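# THE DISTRIBUTION OF RANDOMLY WEIGHTED ANALYTIC CENTERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a nonempty bounded region of $\mathbb R^n$ be defined by $q$ linear matrix inequalities (LMIs). We study the distribution of its weighted analytic center when the weights are uniform on the simplex.

For linear constraints, we prove that the density is a polynomial of degree at most $q-n-1$ whose integral over every other bounded cell of the constraint arrangement is zero. For hyperplanes in general position, these conditions determine the density. For arbitrary hyperplanes and independent Gamma weights of common scale, we give a corresponding characterization by the canonical forms of the bounded cells. It comes from an inversion formula between the period matrices of an arrangement and its Gale dual.

For LMIs whose region of weighted analytic centers has nonempty interior, the density is piecewise rational, with singularities only on the frame of Jibrin and Swift. For almost all small translates of $q>n$ constraints with strictly convex barriers, the frame is exactly the singular set. Polynomiality and the vanishing integrals extend to every bounded LMI system if matrix weights are used and the centers are counted with signs.

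*Key words and phrases:* Linear matrix inequalities, Analytic center, Random weights, Hyperplane arrangement, Gale duality.

*Mathematics Subject Classification.* 90C22, 52C35, 60D05, 33C70, 41A05.

## 1. INTRODUCTION

Weighted analytic centers underlie interior point methods for linear and semidefinite programming. Consider the constraints

$$A^{(j)}(x):=A^{(j)}_0+\sum_{i=1}^n x_iA^{(j)}_i\succ0,\qquad j=1,\dots,q,\tag{1.1}$$

where the $A^{(j)}_i$ are real symmetric matrices of size $m_j$. Let $\mathcal R$ be their feasible region. The following assumption holds throughout.

**Assumption 1.** $\mathcal R$ is bounded and not empty.

For $\omega\in\mathbb R^q_+=(0,\infty)^q$, the *weighted analytic center* $x_{ac}(\omega)$ is the unique minimizer over $\mathcal R$ of $-\sum_j\omega_j\log\det A^{(j)}(x)$. These points form a region $\mathcal W\subseteq\mathcal R$, introduced by Pressman and Jibrin [20].

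Jibrin and Swift [12] explored $\mathcal W$ by plotting $x_{ac}(\omega)$ for independent exponential weights, or equivalently for uniform weights on the simplex. They observed that the plotted points rarely come near $\partial\mathcal W$. This led them to define the *frame*, a set which contains the feasible part of $\partial\mathcal W$ and may also pass through the interior of $\mathcal W$. We determine the distribution that this experiment samples.

Our main result, Theorem 5.3, concerns linear constraints. The constraint hyperplanes cut $\mathbb R^n$ into cells, one of which is $\mathcal R$. In general position there are $\binom{q-1}{n}$ bounded cells, and the equations for the center have a solution in each of them (see [9]). Although the center is found by solving these nonlinear equations, its distribution is found by linear algebra:

> For $q$ hyperplanes in general position, the density of $x_{ac}(\omega)$ is the unique polynomial of degree at most $q-n-1$ with integral $1$ over $\mathcal R$ and integral $0$ over every other bounded cell.

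Theorem 5.3 also characterizes the density for arbitrary linear systems, including parallel, concurrent and repeated constraints, and for Gamma weights of arbitrary shapes.

We prove two kinds of results for LMIs. With scalar weights, and when $\mathcal W$ has nonempty interior, the density is rational on each component of the complement of the frame. We compute its singularity at regular frame points, and show under a nondegeneracy hypothesis that the frame is generically its exact singular set (Section 3). With matrix weights, a polynomial law with vanishing integrals holds for every system, provided that centers are counted with signs (Section 4).

There is related work in several fields. For linear constraints with $n=1$, the centers of the bounded intervals have the joint density of Dixon [10] and Anderson [1], from which that case of our theorem can be derived. In statistics, $x_{ac}(\omega)$ is the weighted likelihood bootstrap of Newton and Raftery [19]. Its law is a Dirichlet law in the multinomial case $q=n+1$. We know of no earlier characterization for general $n$ and $q$.

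The proof inverts a matrix of hypergeometric integrals. Varchenko [21] computed determinants of such period matrices, and the invertibility itself goes back to his work. Twisted period relations express the inverse through opposite exponents and intersection matrices ([6], [14]). A duality for arrangements in general position is studied in [13]. Mukherjee and Varchenko [18] evaluated the product of the *determinants* of the period matrices of two dual arrangements, with a different choice of forms. Our Theorem 5.2 is an identity between the *matrices*. It needs neither general position nor a nonresonance condition on the positive exponents.

## 2. BACKGROUND

We follow the notation of [12]. The *boundary forces* are $\mathbf F^{(j)}(x)=\nabla\log\det A^{(j)}(x)$. They are the columns of an $n\times q$ matrix $M(x)$ of rational functions. Put

$$H^{(j)}(x)=-\nabla^2\log\det A^{(j)}(x)\succeq0,\qquad H_\omega(x)=\sum_j\omega_jH^{(j)}(x).$$

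For $\omega>0$ and $x\in\mathcal R$, we have $H_\omega(x)\succ0$, and $x=x_{ac}(\omega)$ if and only if $M(x)\omega=0$. The map $x_{ac}$ is analytic ([12], [20]). Differentiating this equation gives

$$Dx_{ac}(\omega)=H_\omega(x)^{-1}M(x).\tag{2.1}$$

The *frame* $\mathcal F$ consists of the $x\in\mathcal R$ such that $M(x)\lambda=0$ for some nonzero $\lambda\ge0$ with at most $n$ nonzero entries. It is closed in $\mathcal R$.

We write $k=q-n$ and $\mathbf 1=(1,\dots,1)$. For an index set $B$, the subscript $B$ selects the corresponding entries or columns, and $B^c$ is the complement. We also write $v^B=\prod_{j\in B}v_j$ and $|v|^\alpha=\prod_j|v_j|^{\alpha_j}$.

If an $n\times q$ matrix $M$ has rank $n$, let $\mu_M$ be Euclidean measure on $\ker M$ divided by $\sqrt{\det MM^T}$. Whenever $M_B$ is invertible, the entries $\omega_{B^c}$ are coordinates on $\ker M$, and

$$d\mu_M=|\det M_B|^{-1}\,d\omega_{B^c}.\tag{2.2}$$

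**Lemma 2.1.** *Suppose that $\mathcal W$ has nonempty interior, and let the $\omega_j$ be independent standard exponential variables. Then $x_{ac}(\omega)$ has the density*

$$\rho(x)=\int_{\mathbb R^q_+\cap\ker M(x)}e^{-\mathbf 1\cdot\omega}\det H_\omega(x)\,d\mu_{M(x)}(\omega)\tag{2.3}$$

*where $M(x)$ has rank $n$, and $\rho(x)=0$ elsewhere.*

*Proof.* By Sard's theorem, (2.1) has rank $n$ for some $\omega$. By analyticity, it has rank $n$ for almost every $\omega$. Its normal Jacobian is $\sqrt{\det MM^T}/\det H_\omega$, and the fiber of $x_{ac}$ over $x$ is $\mathbb R^q_+\cap\ker M(x)$. Now apply the coarea formula. □

We use two standard tools. The first is due to Lawrence, Khovanskii and Pukhlikov, and Brion; see [3].

**Lemma 2.2.** *To each polyhedron $P\subseteq\mathbb R^d$ one can attach a meromorphic function $\Phi(P)(z)$ with the following properties.*

(a) *It equals $\int_Pe^{-z\cdot\xi}d\xi$ where the integral converges absolutely, and it is additive under subdivisions of $P$.*

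(b) *It is zero if $P$ contains a line.*

(c) *It is the sum of the functions attached to the tangent cones of $P$ at its vertices.*

*For the cone generated by a basis $g_1,\dots,g_d$, it equals $|\det[g_1,\dots,g_d]|/\prod_i(z\cdot g_i)$.*

The second combines Sard's theorem, the Brouwer degree and the area formula.

**Lemma 2.3.** *Let $\Psi:U\to O$ be a proper smooth map between open subsets of $\mathbb R^N$, with $O$ connected. Let $\mathcal J$ be its Jacobian determinant. Almost every point of $O$ has finitely many preimages, all with $\mathcal J\ne0$. The sum of the signs of $\mathcal J$ at these preimages is a constant, $\deg\Psi$. If $\deg\Psi=0$, then $\int_Ug(\Psi)\mathcal J=0$ for every Borel function $g$ for which the integral converges absolutely.*

## 3. THE DENSITY AND THE FRAME

In this section the weights are independent standard exponentials. Except in Theorem 3.4, where it is a conclusion, we assume that $\mathcal W$ has nonempty interior. In particular $k\ge1$.

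**Theorem 3.1.** *Each component $U$ of $\mathcal R\setminus\mathcal F$ is contained in $\mathcal W$ or disjoint from it. On $U$, the density $\rho$ is a rational function without poles.*

*Proof.* For $x\in U$, let $K(x)=\{\omega\ge0:M(x)\omega=0\}$. If $S$ is the support of an extreme ray of $K(x)$, then $\ker M_S(x)$ is one-dimensional, so $|S|\le n+1$. Since $x\notin\mathcal F$, we have $|S|=n+1$, and $M_S(x)$ has rank $n$.

Fix such an $S$. The set of $x\in U$ at which $S$ supports an extreme ray is open. It is also closed in $U$. Indeed, a limit of normalized generators is a nonzero element of the limiting cone, supported in $S$. That cone therefore has an extreme ray supported in $S$, and its support has $n+1$ elements. Hence the family of supports is constant on $U$.

If the family is empty, then $U\cap\mathcal W=\varnothing$ and $\rho=0$ on $U$. Otherwise the forces positively span $\mathbb R^n$, so $U\subseteq\mathcal W$ and $\dim K(x)=k$. The normalized generators of the extreme rays are rational and without poles on $U$, by Cramer's rule. Faces of $K(x)$ are obtained by setting coordinates to zero, so the face lattice is constant on $U$.

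Subdivide $K(x)$ barycentrically, representing each face by the sum of its generators. A simplicial cone of this subdivision, with generators $g_1(x),\dots,g_k(x)$, contributes

$$\frac{|\det[g_1,\dots,g_k,M^T]|}{\det MM^T}\int_{\mathbb R^k_+}e^{-\sum_it_i\mathbf 1\cdot g_i}\det H_{\sum_i t_ig_i}(x)\,dt$$

to (2.3). The determinant in absolute value has constant sign on $U$, each $\mathbf 1\cdot g_i$ is positive, and the last determinant is a polynomial in $t$. Thus each contribution is rational and has no pole on $U$. □

The first assertion contains the main theorem of [12], that $\partial\mathcal W\cap\mathcal R\subseteq\mathcal F$. We now examine $\rho$ on the frame.

Suppose that $x^*\in\mathcal F$ and that exactly one $n\times n$ minor of $M(x^*)$ vanishes, say the one with columns $J$. Every set of fewer than $n$ columns is then independent. So there is a unique $\lambda\ge0$ with support $J$, $\mathbf 1\cdot\lambda=1$ and $M(x^*)\lambda=0$. We call $x^*$ *regular* if, in addition, $H_\lambda(x^*)\succ0$.

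The next proof adapts the wall-crossing argument for multivariate splines (see [8]) to a matrix that varies with $x$.

**Theorem 3.2.** *Let $x^*$ be a regular frame point, and put $\Delta(x)=\det M_J(x)$. Then $\nabla\Delta(x^*)\ne0$, and near $x^*$ the frame is $\{\Delta=0\}$. There are functions $\rho_0$ and $u$, analytic near $x^*$ and with $u(x^*)\ne0$, such that*

$$\rho=\rho_0\ \text{ where }\Delta<0,\qquad \rho=\rho_0+\Delta^{q-n-1}u\ \text{ where }\Delta>0.\tag{3.1}$$

*In particular, $\rho$ does not agree almost everywhere near $x^*$ with a $C^{q-n-1}$ function.*

*Proof.* The matrix $M_J(x^*)$ has rank $n-1$. Its adjugate is therefore $\lambda_J\eta^T$, where $\eta\ne0$ is orthogonal to the forces indexed by $J$. The other minors are nonzero, so $\eta\cdot\mathbf F^{(j)}(x^*)\ne0$ for $j\notin J$. Jacobi's formula gives

$$\nabla\Delta(x^*)=-H_\lambda(x^*)\eta\ne0.$$

At nearby points with $\Delta=0$, the kernel of $M_J$ contains a vector close to $\lambda_J$, which is positive. At nearby points with $\Delta\ne0$, all maximal minors are nonzero. This identifies the frame.

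Take $x$ near $x^*$ with $\Delta(x)\ne0$. For $z\in\mathbb C^q$ with $\operatorname{Re}z>0$, set

$$\Lambda(x,z)=\int_{\mathbb R^q_+\cap\ker M(x)}e^{-z\cdot\omega}\,d\mu_{M(x)}.$$

Choose $v\in\mathbb R^n$ outside the span of any $n-1$ forces at $x^*$, with $\eta\cdot v>0$. For $\varepsilon>0$, the polyhedron $\{\omega\ge0:M(x)\omega=\varepsilon v\}$ is empty or simple. Its vertices correspond to the $n$-element sets $B$ with $M_B^{-1}v>0$.

Apply Lemma 2.2(c) to this polyhedron, using the coordinates (2.2) at the vertex $B$, and let $\varepsilon\to0$. No coordinate vanishes identically on $\ker M(x)$, so the integrals tend to $\Lambda$ by dominated convergence. Where the denominators are nonzero, we obtain

$$\Lambda=\sum_{B:\ M_B^{-1}v>0}T_B,\qquad T_B=\frac1{|\det M_B|\prod_{j\notin B}\big(z_j-z_B^TM_B^{-1}\mathbf F^{(j)}\big)}.\tag{3.2}$$

For $B\ne J$, the condition $M_B^{-1}v>0$ does not depend on $x$ near $x^*$. For $B=J$ it holds exactly when $\Delta>0$, and then

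$$T_J=\frac{\Delta^{k-1}}{\prod_{j\notin J}\big(\Delta z_j-z_J^T\operatorname{adj}(M_J)\mathbf F^{(j)}\big)}.\tag{3.3}$$

Let $\mathcal D_x=\det\big(-\sum_jH^{(j)}(x)\,\partial/\partial z_j\big)$. Then $\rho(x)=(\mathcal D_x\Lambda)(x,\mathbf 1)$. Individual terms of (3.2) may have poles at $z=\mathbf 1$, so we average over a circle.

Choose $w\in\mathbb R^q$ at which none of the linear forms in the denominators of $T_B$, $B\ne J$, vanishes when $x=x^*$. For small $r>0$, these forms have no zero on the circle $z=\mathbf 1+\zeta w$, $|\zeta|=r$, and $\operatorname{Re}z>0$ on the enclosed disk. Since $\Lambda$ is holomorphic in $z$, the value $\rho(x)$ is the mean of $\mathcal D_x\Lambda$ over this circle.

The terms with $B\ne J$ contribute a function $\rho_0$ that is analytic near $x^*$. At $x^*$, the denominator of (3.3) is $(z\cdot\lambda)^k\prod_{j\notin J}(-\eta\cdot\mathbf F^{(j)})$, which has no zero on the disk. So $T_J$ contributes $\Delta^{k-1}u$, where $u$ is analytic and

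$$u(x^*)=\frac{(q-1)!}{(k-1)!}\,\frac{\det H_\lambda(x^*)}{\prod_{j\notin J}\big(-\eta\cdot\mathbf F^{(j)}(x^*)\big)}\ne0.\qquad\square$$

**Corollary 3.3.** *Let $x^*\in\partial\mathcal W$ be a regular frame point, and let $U$ be a sufficiently small ball about it. As $\varepsilon\to0$, the probability that $x_{ac}(\omega)$ lies in $U$ and within $\varepsilon$ of $\partial\mathcal W$ is of exact order $\varepsilon^{q-n}$.*

*Proof.* Since $M(x^*)$ has rank $n$, (2.1) shows that $x^*\notin\mathcal W$. Stiemke's theorem gives $d\ne0$ with $d^TM(x^*)\ge0$. As $M(x^*)\lambda=0$, the vector $d$ is parallel to $\eta$, and $d\cdot\mathbf F^{(j)}(x^*)>0$ for $j\notin J$.

Each $d\cdot\mathbf F^{(j)}(x^*-td)$ is nondecreasing in $t$, so $x^*-td\notin\mathcal W$ for small $t>0$. This ray is transversal to the frame, because $d^TH_\lambda\eta\ne0$. By Theorem 3.1, one side of the frame misses $\mathcal W$, and $\rho=0$ there. By (3.1) and analyticity, $\rho=|\Delta|^{k-1}|u|$ on the other side. Integration gives the claim. □

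**Example 3.1.** Example 3.3 of [12] has five disks centered at the vertices of a regular pentagon. Its frame consists of the sides and diagonals. Every frame point other than the vertices and the five crossings is regular. At such a point on a diagonal, $\rho$ is $C^1$ but not $C^2$. At such a point on a side, $\rho$ vanishes to second order, and on the order of $\varepsilon^{-3}$ samples are needed to come within $\varepsilon$ of a small piece of that side. This quantifies Remark 3.1 of [12].

**Theorem 3.4.** *Let $q>n$, and suppose that $A^{(j)}_1,\dots,A^{(j)}_n$ are linearly independent for each $j$. For almost every $h=(h_1,\dots,h_q)$ near $0$ in $(\mathbb R^n)^q$, the system $A^{(j)}(x-h_j)\succ0$ has the following properties. The region $\mathcal W$ has nonempty interior, and $\mathcal F$ is exactly the set of points of $\mathcal R$ near which the distribution of $x_{ac}(\omega)$ has no smooth density.*

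*Proof.* The hypothesis says that every $H^{(j)}$ is positive definite. Small translations preserve feasibility and the recession cone, so Assumption 1 still holds.

Fix a rational $\lambda\ge0$ which either has exactly $n$ nonzero entries or equals $\mathbf 1$. By strict convexity, $M(x)\lambda=0$ has at most one feasible solution $x(\lambda,h)$. By the implicit function theorem, this solution exists for an open set of $h$ and is analytic there.

The map $h\mapsto M(x(\lambda,h))$ is a submersion into the linear space $\{M:M\lambda=0\}$. Indeed, a variation with $\sum_j\lambda_jH^{(j)}\dot h_j=0$ has $\dot x=0$ and $\dot{\mathbf F}^{(j)}=H^{(j)}\dot h_j$. On that linear space, a maximal minor vanishes identically only if its columns contain the support of $\lambda$. So, for almost every $h$, all other maximal minors are nonzero at $x(\lambda,h)$ whenever that point exists. There are countably many $\lambda$, so this holds for all of them at once.

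Taking $\lambda=\mathbf 1$ and using (2.1), we see that $\mathcal W$ has nonempty interior. The other points $x(\lambda,h)$ are regular frame points. They are dense in $\mathcal F$: approximate the dependence at any frame point by rational vectors with $n$ nonzero entries, and use the implicit function theorem. The singular set is closed, so Theorems 3.1 and 3.2 complete the proof. □

## 4. MATRIX WEIGHTS AND THE OTHER BOUNDED CELLS

This section needs only Assumption 1. Let $\mathbb S$ be the space of symmetric block diagonal matrices with block sizes $m_1,\dots,m_q$, and let $N=\dim\mathbb S$. Write (1.1) as $A(x)=A_0+\sum_ix_iA_i\succ0$ in $\mathbb S$. A *cell* is a component of $\{x\in\mathbb R^n:\det A(x)\ne0\}$. The region $\mathcal R$ is a bounded cell.

With $\bullet$ denoting the trace inner product, put

$$L=\{Y\in\mathbb S:A_i\bullet Y=0,\ 1\le i\le n\},\qquad D=\{Y\in L:Y\succ0\}.$$

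Boundedness implies that $A_1,\dots,A_n$ are independent, so $\dim L=N-n$. Define

$$\Psi:\mathbb R^n\times D\to\mathbb S,\qquad\Psi(x,Y)=Y^{1/2}A(x)Y^{1/2}.$$

On $\mathcal R\times D$ this is a known primal-dual map; see [16] for linear constraints and [17] for matrices. For $V\succ0$, call a solution of $\Psi(x,Y)=V$ a *$V$-center*. If the blocks of $V$ are $\omega_jI$, there is exactly one, and it has $x=x_{ac}(\omega)$.

We will also use $\Psi$ at infeasible points. The reason is the identity

$$\operatorname{tr}\Psi(x,Y)=A_0\bullet Y\ge c\operatorname{tr}Y\qquad(x\in\mathbb R^n,\ Y\in D),\tag{4.1}$$

where $c>0$ is a constant. The equality follows from the definition of $L$. The inequality follows by taking $x$ to be any fixed point of $\mathcal R$.

On a cell $\mathcal R'$, each block of $A(x)$ has constant inertia. Let $O(\mathcal R')\subset\mathbb S$ be the connected open set of matrices with these inertias.

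**Lemma 4.1.** *For every bounded cell $\mathcal R'$, the map $\Psi:\mathcal R'\times D\to O(\mathcal R')$ is proper. Its degree is $\pm1$ if $\mathcal R'=\mathcal R$, and $0$ otherwise.*

*Proof.* Suppose that $\Psi(x^\nu,Y^\nu)\to V\in O(\mathcal R')$. By (4.1) and the boundedness of $\mathcal R'$, a subsequence converges to some $(x,Y)$. Since $\det A(x)\det Y=\det V\ne0$, the limit lies in $\mathcal R'\times D$. So the map is proper.

If $\mathcal R'\ne\mathcal R$, the matrices in $O(\mathcal R')$ have a negative eigenvalue. An open set of them then has negative trace. By (4.1), these matrices have no preimage, so the degree is $0$.

If $\mathcal R'=\mathcal R$, the identity matrix has one preimage, at which $A(x)=Y^{-1}$. Writing $\Psi=I+Y^{1/2}(A(x)-Y^{-1})Y^{1/2}$, we find that the derivative there is

$$Y^{1/2}\Big(\sum_i\dot x_iA_i+Y^{-1}\dot YY^{-1}\Big)Y^{1/2}.$$

If the expression in parentheses vanishes, its inner product with $\dot Y\in L$ gives $\dot Y=0$, and then $\dot x=0$. So the degree is $\pm1$. □

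Fix linear coordinates on $L$ and $\mathbb S$ in which the degree for $\mathcal R$ is $+1$. Let $\mathcal J(x,Y)$ be the Jacobian determinant of $\Psi$. The *index* of a $V$-center is the sign of $\mathcal J$ there.

**Theorem 4.2.** *Let $V\succ0$ have density $\kappa e^{-\operatorname{tr}V}$ on $\mathbb S$, where $\kappa$ is a normalizing constant. Almost surely there are finitely many $V$-centers, and their indices add up to $1$. There is a polynomial $p$ of degree at most $N-n-1$ such that, for every bounded Borel function $f$,*

$$\mathbb E\sum_{V\text{-centers }(x,Y)}\operatorname{index}(x,Y)\,f(x)=\int_{\mathcal R}f(x)p(x)\,dx.\tag{4.2}$$

*The integral of $p$ is $1$ over $\mathcal R$ and $0$ over every other bounded cell.*

*Proof.* The first claim follows from Lemmas 2.3 and 4.1.

Fix $Y$. The $n$ columns $\partial\Psi/\partial x_i=Y^{1/2}A_iY^{1/2}$ of the Jacobian matrix do not depend on $x$, and the other $N-n$ columns are affine in $x$. The derivative in the direction $\dot Y=Y$ is $\Psi$ itself. Modulo the first $n$ columns, it equals $Y^{1/2}A_0Y^{1/2}$. Hence $\mathcal J(\cdot,Y)$ is a polynomial of degree at most $N-n-1$.

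The map $\Psi$ is semialgebraic, so the number of isolated points in its fibers is uniformly bounded [4]. The area formula and (4.1) therefore give

$$\int_D\int_{\mathcal R}e^{-A_0\bullet Y}|\mathcal J(x,Y)|\,dx\,dY<\infty.$$

All norms on polynomials of bounded degree are equivalent. So each coefficient of $\mathcal J(\cdot,Y)$ is integrable against $e^{-A_0\bullet Y}dY$, and we may define the polynomial

$$p(x)=\kappa\int_De^{-A_0\bullet Y}\mathcal J(x,Y)\,dY.$$

The area formula gives (4.2), and $f=1$ gives $\int_{\mathcal R}p=1$. For any other bounded cell,

$$\int_{\mathcal R'}p\,dx=\kappa\int_{\mathcal R'\times D}e^{-\operatorname{tr}\Psi}\mathcal J\,dx\,dY.$$

This integral converges absolutely, and it is zero by Lemmas 2.3 and 4.1. □

**Remark 4.3.** For general LMIs we claim neither that $V$-centers are unique nor that $p\ge0$ on $\mathcal R$. When every $m_j=1$, both hold, and $p$ is the density of $x_{ac}(\omega)$.

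## 5. THE EXACT DISTRIBUTION FOR LINEAR CONSTRAINTS

Now let the constraints be $s_j(x)=b_j+a_j\cdot x>0$, with all $a_j\ne0$. Let $G$ be the $n\times q$ matrix with columns $a_j$. Then $L=\ker G$, and $\Psi(x,y)=(s_j(x)y_j)_j$ is defined on all of $\mathbb R^n\times L$. A *basis* is an $n$-element set $B$ with $d_B:=|\det G_B|\ne0$. Sums over $B$ run over bases.

Choose a $q\times k$ matrix $C$ whose columns span $L$, normalized by $\det[G^T,C]=\det GG^T$. Then $\det C^TC=\det GG^T$. In the coordinates $y=Cz$ we therefore have $dz=d\mu_G$. By (2.2), the rows of $C$ indexed by $B^c$ have determinant $\pm d_B$.

For diagonal $Q$, multiplication by $[G^T,C]^T$ shows that $\det[QG^T,C]=\det(GQG^T)$. With the Cauchy–Binet formula, this gives the Jacobian of $\Psi$:

$$\mathcal J(x,y)=\Big(\prod_js_j\Big)\det\Big(\sum_j\frac{y_j}{s_j}a_ja_j^T\Big)=\sum_Bd_B^2\,y^Bs^{B^c}.\tag{5.1}$$

For $\tau\in\{\pm1\}^q$, put $\epsilon_\tau=\prod_j\tau_j$ and

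$$\mathcal R_\tau=\{x:\tau_js_j(x)>0\text{ for all }j\},\qquad D_\tau=\{y\in L:\tau_jy_j>0\text{ for all }j\}.$$

Thus $\mathcal R=\mathcal R_{\mathbf 1}$. Let $\mathcal B$ be the set of sign vectors of bounded cells. By Stiemke's theorem, $\tau\in\mathcal B$ if and only if $\mathcal R_\tau$ and $D_\tau$ are both nonempty. The cones $D_\tau$ are cells of the *Gale dual* arrangement $\{y_j=0\}$ in $L$.

Let $K_\tau\subseteq\mathbb R^{n+1}$ be the cone of affine functions generated by $1$ and the $\tau_js_j$. Let $K^*_\tau\subseteq\mathbb R^k$ be the cone of linear functions of $z$ generated by the $\tau_jy_j$. For $\tau\in\mathcal B$, define the rational functions

$$\Omega_\tau(x)=\Phi(K_\tau)(1,x),\qquad\Omega^*_\tau(y)=\Phi(K^*_\tau)(z).$$

The form $\Omega_\tau\,dx$ is the *canonical form* of the cell [2]. It has a simple meaning in terms of the forces $\mathbf F^{(j)}=a_j/s_j$. Slicing $K_\tau$ by the value of a function at $x$ gives

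$$\Omega_\tau(x)=n!\,\operatorname{vol}\operatorname{conv}\{\mathbf F^{(1)}(x),\dots,\mathbf F^{(q)}(x)\}\qquad(x\in\mathcal R_\tau).$$

The next lemma splits the Jacobian into one term for each bounded cell. Its cancellation step uses the correspondence between bases and sign vectors familiar from Gale duality [5].

**Lemma 5.1.** *As rational functions on $\mathbb R^n\times L$,*

$$\frac{\mathcal J(x,y)}{\prod_js_j(x)y_j}=\sum_{\tau\in\mathcal B}\epsilon_\tau\,\Omega_\tau(x)\,\Omega^*_\tau(y).\tag{5.2}$$

*Each $\Omega_\tau$ is a linear combination of the functions $1/s^B$, and each $\Omega^*_\tau$ is a linear combination of the functions $1/y^{B^c}$.*

*Proof.* Choose $b'$ so that, for all small $\varepsilon>0$, no $n+1$ of the hyperplanes $s_j+\varepsilon b'_j=0$ meet. Let $v_B(\varepsilon)$ be the intersection point of those indexed by a basis $B$. Choose $c\in\mathbb R^n$ outside the span of any $n-1$ of the $a_j$.

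Define a sign vector $\pi(B)$ as follows. For $j\notin B$, its entry is the sign of $s_j+\varepsilon b'_j$ at $v_B(\varepsilon)$, for small $\varepsilon>0$. For $j\in B$, its entry is the sign of the corresponding entry of $G_B^{-1}c$. For every $\tau\in\{\pm1\}^q$, put

$$U_\tau=\sum_{B:\ \tau=\pi(B)\text{ on }B^c}\frac{d_B}{(\tau s)^B},\qquad U^*_\tau=\sum_{B:\ \tau=\pi(B)\text{ on }B}\frac{d_B}{(\tau y)^{B^c}},$$

where products of vectors are taken entrywise.

Expand $\sum_\tau\epsilon_\tau U_\tau U^*_\tau$ as a sum over pairs $(B,B')$. For such a pair, $\tau$ is restricted only on $B^c\cup B'$. If $B\ne B'$, take $j\in B\setminus B'$. Reversing $\tau_j$ changes the signs of all three of $\epsilon_\tau$, $(\tau s)^B$ and $(\tau y)^{(B')^c}$, so the terms cancel in pairs. If $B=B'$, only $\tau=\pi(B)$ occurs, and the signs multiply to $1$. Hence, by (5.1),

$$\sum_{\tau\in\{\pm1\}^q}\epsilon_\tau U_\tau U^*_\tau=\sum_B\frac{d_B^2}{s^By^{B^c}}=\frac{\mathcal J}{\prod_js_jy_j}.\tag{5.3}$$

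We next identify $U^*_\tau$. Its terms correspond to the vertices of the polyhedron

$$Q_\tau=\{w\in\mathbb R^q:Gw=c,\ \tau_jw_j\ge0\text{ for all }j\},$$

which lies in a translate of $L$. If $Q_\tau$ is empty, then $U^*_\tau=0$. Otherwise its vertices are nondegenerate, and the normal cone at the vertex $B$ is generated by the $\tau_jy_j$ with $j\notin B$. These cones subdivide $K^*_\tau$, so $U^*_\tau=\Phi(K^*_\tau)$.

Suppose that $D_\tau=\varnothing$. By Gordan's theorem, a nontrivial nonnegative combination of the $\tau_jy_j$ vanishes on $L$. No $y_j$ vanishes identically on $L$, since $D_{\mathbf 1}\ne\varnothing$. So $K^*_\tau$ contains a line, and $U^*_\tau=0$ in either case.

From now on let $D_\tau\ne\varnothing$. The vectors $\tau_ja_j$ then positively span $\mathbb R^n$, so $Q_\tau\ne\varnothing$ and $U^*_\tau=\Phi(K^*_\tau)$. Moreover,

$$P(\varepsilon)=\{x:\tau_j(s_j(x)+\varepsilon b'_j)\ge0\text{ for all }j\}$$

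is bounded. For small $\varepsilon>0$, its vertices correspond to the terms of $U_\tau$. If there are no terms, then $U_\tau=0$ and $\mathcal R_\tau=\varnothing$.

Otherwise the normal cones $N_B=\operatorname{cone}\{\tau_ja_j:j\in B\}$ at these vertices subdivide $\mathbb R^n$, and $v_B(0)\in P(0)$. By Farkas' lemma, $K_\tau$ consists of the affine functions that are nonnegative on $P(0)$. If such a function $f$ has its gradient in $N_B$, then

$$f=f(v_B(0))+\sum_{j\in B}t_j\tau_js_j$$

with all coefficients nonnegative. So the simplicial cones generated by $1$ and $\{\tau_js_j:j\in B\}$ subdivide $K_\tau$, and $U_\tau=\Phi(K_\tau)(1,x)$. If $\mathcal R_\tau=\varnothing$, some $s_j$ vanishes on all of $P(0)$. Then $K_\tau$ contains the line through $\pm s_j$, and $U_\tau=0$.

Thus only the $\tau\in\mathcal B$ contribute to (5.3). For these, $U_\tau=\Omega_\tau$ and $U^*_\tau=\Omega^*_\tau$. □

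Fix $\alpha\in\mathbb R^q_+$, and write $\Gamma(\alpha)=\prod_j\Gamma(\alpha_j)$. The *period matrices* of the two arrangements, with rows and columns indexed by $\mathcal B$, are

$$Z_{\sigma\tau}=\int_{\mathcal R_\sigma}|s|^\alpha\,\Omega_\tau\,dx,\qquad Z^*_{\sigma\tau}=\int_{D_\sigma}e^{-b\cdot y}|y|^\alpha\,\Omega^*_\tau\,d\mu_G(y).$$

These integrals converge absolutely by the last assertion of Lemma 5.1. Indeed, $s_B$ and $y_{B^c}$ are coordinate systems, and $b\cdot y=\sum_j|s_j(x)||y_j|$ on $D_\sigma$ for any fixed $x\in\mathcal R_\sigma$.

**Theorem 5.2.** *Let $E=\operatorname{diag}(\epsilon_\tau)_{\tau\in\mathcal B}$. For every $\alpha\in\mathbb R^q_+$,*

$$Z\,E\,(Z^*)^T=\Gamma(\alpha)\,E.$$

*Proof.* Let $g(\omega)=e^{-\mathbf 1\cdot\omega}|\omega|^\alpha/\prod_j\omega_j$. Since $\sum_js_jy_j=b\cdot y$, Lemma 5.1 shows that the $(\sigma,\sigma')$ entry of the left side is the absolutely convergent integral

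$$\int_{\mathcal R_\sigma\times D_{\sigma'}}g(\Psi)\,\mathcal J\,dx\,d\mu_G.$$

Replacing each pair $(s_j,y_j)$ by $(\sigma'_js_j,\sigma'_jy_j)$ leaves $\Psi$ unchanged and makes $\mathcal R_{\sigma'}$ the feasible region. If $\sigma\ne\sigma'$, the integral is therefore zero by Lemmas 2.3 and 4.1.

If $\sigma=\sigma'$, existence and uniqueness of weighted centers say that $\Psi$ is a bijection onto $\mathbb R^q_+$. Every term of (5.1) has sign $\epsilon_\sigma$ on $\mathcal R_\sigma\times D_\sigma$. So the integral is $\epsilon_\sigma\int_{\mathbb R^q_+}g=\epsilon_\sigma\Gamma(\alpha)$. □

We call the arrangement *simple* if no $n+1$ of its hyperplanes meet. It is in *general position* if, in addition, any $n$ of the $a_j$ are independent. For $u\ne0$, let $m(u)$ be the number of $j$ with $a_j\cdot u\ne0$. Boundedness gives $m(u)\ge2$. The *internal zonotopal space* ([11], [7]) is the space of polynomials

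$$\mathcal P_-=\{p:\ \partial_u^{\,m(u)-1}p=0\text{ for all }u\ne0\}.$$

We have reached the **main theorem**.

**Theorem 5.3.** *Let $q$ nonconstant linear constraints define a nonempty bounded region $\mathcal R\subset\mathbb R^n$. Let the $\omega_j$ be independent Gamma variables with shapes $\alpha_j>0$ and scale $1$.*

(a) *There is exactly one $r\in\operatorname{span}\{\Omega_\tau:\tau\in\mathcal B\}$ such that $|s|^\alpha r$ has integral $1$ over $\mathcal R$ and $0$ over every other bounded cell. The density of $x_{ac}(\omega)$ on $\mathcal R$ is $|s|^\alpha r$, and*

$$r=\frac1{\Gamma(\alpha)}\sum_{\tau\in\mathcal B}\epsilon_\tau Z^*_{\mathbf 1\tau}\,\Omega_\tau.\tag{5.4}$$

(b) *If $\alpha=\mathbf 1$, the density is the restriction to $\mathcal R$ of a polynomial $p\in\mathcal P_-$ of degree at most $q-n-1$. It is positive on $\mathcal R$, and*

$$\int_{\mathcal R}p\,dx=1,\qquad\int_{\mathcal R'}p\,dx=0\quad\text{for every other bounded cell }\mathcal R'.\tag{5.5}$$

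(c) *If the arrangement is in general position, this $p$ is the only polynomial of degree at most $q-n-1$ that satisfies (5.5). If the arrangement is simple, it is the only element of $\mathcal P_-$ that satisfies (5.5).*

*Proof.* (a) The map $\Psi:\mathcal R\times D\to\mathbb R^q_+$ is a diffeomorphism, and $x_{ac}$ is the first component of its inverse. So $\Psi^{-1}(\omega)$ has the density

$$\frac{|s|^\alpha|y|^\alpha e^{-b\cdot y}}{\Gamma(\alpha)}\cdot\frac{\mathcal J(x,y)}{\prod_js_jy_j}.\tag{5.6}$$

Integrating over $y$ and using Lemma 5.1 gives the density $|s|^\alpha r$, with $r$ as in (5.4). Theorem 5.2 gives its integrals over the bounded cells. It also shows that $Z$ is invertible, which gives uniqueness.

(b) The density is $p(x)=\int_De^{-b\cdot y}\mathcal J(x,y)\,d\mu_G$. It is positive on $\mathcal R$ by (5.1). Theorem 4.2, with $N=q$, gives the degree bound and (5.5).

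To prove $p\in\mathcal P_-$, fix $x\in\mathcal R$, $y\in L$ and $u\ne0$. Consider the bilinear form $\sum_jy_ja_ja_j^T/s_j(x+tu)$ as $t\to\infty$, in a basis whose first vector is $u$. All its entries are bounded, and those in the first row and column are $O(t^{-1})$. Since $Gy=0$, its first diagonal entry is

$$t^{-1}\sum_jy_j\,a_j\cdot u+O(t^{-2})=O(t^{-2}).$$

So its determinant is $O(t^{-2})$. By (5.1), $\mathcal J(x+tu,y)$ has degree at most $m(u)-2$ in $t$. The same then holds for $p(x+tu)$. Hence $\partial_u^{m(u)-1}p$ vanishes on $\mathcal R$, and therefore everywhere.

(c) Apply (b) with each bounded cell $\mathcal R_\sigma$ as the feasible region. This gives polynomials $p_\sigma\in\mathcal P_-$ of degree at most $q-n-1$, with $\int_{\mathcal R_\tau}p_\sigma=\delta_{\sigma\tau}$. So the linear map

$$f\mapsto\Big(\int_{\mathcal R_\tau}f\,dx\Big)_{\tau\in\mathcal B}$$

is onto $\mathbb R^{\mathcal B}$, both from $\mathcal P_-$ and from the polynomials of degree at most $q-n-1$.

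In general position, $|\mathcal B|=\binom{q-1}{n}$ [22], which is the dimension of the latter space. For a simple arrangement, $\dim\mathcal P_-=|\mathcal B|$ by a theorem of Holtz and Ron [11, Result 2.2 and Theorem 5.9]. In each case the map is therefore injective. □

**Example 5.1.** Consider the quadrilateral

$$x_1>0,\qquad x_2>0,\qquad 6-2x_1-x_2>0,\qquad 6-x_1-2x_2>0.$$

Here $q-n-1=1$, so the density is affine. The other bounded cells are two triangles, with centroids $(11/3,2/3)$ and $(2/3,11/3)$. By (5.5), $p$ vanishes at both centroids. Normalizing gives

$$p(x)=\frac{13-3x_1-3x_2}{36}.$$

In the same way, on any convex quadrilateral without parallel sides, the density is proportional to the distance from the line through the centroids of the two outer triangles.

**Example 5.2.** Let $n=1$, and suppose that the $s_j$ have $q$ distinct zeros. With exponential weights, the distribution function of the center is, on $\mathcal R$, a Lagrange interpolation polynomial. It takes the value $0$ at the zeros to the left of $\mathcal R$ and $1$ at those to the right.

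**Remark 5.4.** For a simple arrangement, the densities $p_\sigma$ form a basis of $\mathcal P_-$, dual to integration over the bounded cells. Each is positive on its own cell. Holtz and Ron [11] point to the lack of a canonical basis as a difficulty in their theory. Lenz [15] constructed one for totally unimodular configurations, and Crowley and Proudfoot [7] identified the space with a reduced Orlik–Terao algebra. The basis $p_\sigma$ depends on the offsets $b_j$, but it needs neither unimodularity nor an ordering of the constraints.

**Corollary 5.5.** *In the setting of Theorem 5.3, compute $x=x_{ac}(\omega)$, and then draw a basis $B$ with probability proportional to $\omega^B\det M_B(x)^2$. Given $B$, the density of $x$ on $\mathcal R$ is proportional to $|s|^\alpha/s^B$.*

*Proof.* By (5.1), the density (5.6) is the sum over $B$ of the positive terms

$$\frac{d_B^2}{\Gamma(\alpha)}\cdot\frac{|s|^\alpha}{s^B}\cdot\frac{|y|^\alpha e^{-b\cdot y}}{y^{B^c}}.$$

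For fixed $(x,y)$, these terms are proportional to $d_B^2y^B/s^B=\omega^B\det M_B(x)^2$. So they form the joint density of $(B,x,y)$. Each is a function of $x$ times a function of $y$. □

For $\alpha=\mathbf 1$, regard $\prod_js_j(x)$ as a likelihood on $\mathcal R$. The corollary says that the weighted likelihood bootstrap gives an exact sample from the posterior for a flat prior, once the $n$ observations in the random set $B$ are deleted.

## 6. CONCLUSION

For linear constraints, the distribution of a randomly weighted analytic center is determined by linear conditions, one for each bounded cell of the constraint arrangement. For LMIs with scalar weights, the density, when it exists, is piecewise rational. Under the hypotheses of Theorem 3.4 its singular set is the whole frame, including the part interior to $\mathcal W$. For LMIs with matrix weights, the polynomial law holds for the signed count of centers.

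We leave three questions open. For which LMI systems is the polynomial of Theorem 4.2 nonnegative on $\mathcal R$? Does it lie in a natural space in which its integrals over the bounded cells determine it? For linear constraints, does the density on $\mathcal R$ determine the redundant constraints?

## APPENDIX: COMPUTING THE DENSITY

**Input:** $q$ linear constraints in general position in $\mathbb R^n$, satisfying Assumption 1.

1. List the bounded cells of the arrangement.
2. Triangulate each cell, and integrate over it all monomials of degree at most $q-n-1$.
3. Solve the square linear system (5.5) for the coefficients of $p$.

**Output:** The density of $x_{ac}(\omega)$ for uniform weights on the simplex.

The system has order $\binom{q-1}{n}$ and is nonsingular by Theorem 5.3(c). If the constraints have rational coefficients, so does $p$.
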